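# How Far Returning to the Start Can Help in Offline Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline imitation learning can use non-expert data to steer an agent back to demonstrated states. Yue et al. (2024) proved that, under deterministic dynamics, enough transitions to demonstrated initial states give a horizon-free suboptimality of order $\Delta\sqrt{S/n}$. Here $S$ is the number of states, $n$ is the number of demonstrations, and $\Delta-1$ bounds differences between expert returns.

We determine the limits of this principle under stochastic dynamics. We consider tabular, time-homogeneous problems in which the expert is optimal and deterministic, its value span is at most $\Delta-1$, and every state has a one-step return to the initial distribution. For $S\ge3$ and horizon $H\ge48\Delta$, the minimax suboptimality is of order $\min\{H,\Delta(2^{\Theta(S/n)}-1)\}$, even when the dynamics are known. Thus horizon-free guarantees exist, but they must be **exponential in $S/n$**.

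We also find the exact constant. When $S$, $n$ and $H/\Delta$ grow and $S/n\to L\in(0,\infty)$, the minimax suboptimality is asymptotic to $\Delta(1/\phi(L)-1)$. The function $\phi$ is the convex envelope of the false-positive rate of a **Bloom filter** with $L$ bits per key. The policy that returns from every undemonstrated state attains this value.

## 1 Introduction

In offline Imitation Learning (IL), an agent learns from recorded expert trajectories without seeing rewards. Its main difficulty is what to do in a state that no demonstration visits. Behavior Cloning (BC) has no guidance there and may lose the rest of the episode. Yue et al. (2024) propose to look in imperfect data for actions that lead back to demonstrated states.

They analyze this proposal for deterministic dynamics, with supplementary transitions that end in demonstrated initial states. With enough such transitions, their bound does not depend on the horizon. Determinism matters to the argument, because an agent that has returned once can replay a demonstration to its end. Under stochastic dynamics it may leave the data again and again. This raises the question: *how much is the ability to return worth when one return is not enough?*

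We answer it for one-step returns to the initial distribution and experts with bounded value span. The answer depends on the probability $q$ that a new expert trajectory stays inside the demonstrated states. An agent that always returns needs at most $1/q$ attempts on average. The same quantity occurs in hashing. View the states as bits and each trajectory as a key that sets the bits it visits. Then $q$ is a false-positive rate. False positives help the imitator, so the hardest environments are the best filters.

With $S$ states, $n$ demonstrations and value span at most $\Delta-1$, our contributions are the following.

- **An exponential lower bound.** For $S\ge3$ and $H\ge48\Delta$, every learner has worst-case suboptimality at least $\frac1{48}\min\{H,\Delta(2^{S/(7n)}-1)\}$. This holds even if it knows the transition kernel.
- **A matching upper bound.** Always returning has suboptimality at most $\Delta(2^{S/n}-1)$. Under the same conditions, accuracy $\varepsilon<H/48$ therefore takes $\Theta(S/\log(1+\varepsilon/\Delta))$ demonstrations, up to rounding.
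- **The exact minimax value.** For long horizons and $S/n$ at most about $\ln n/(\ln2)^2$, we determine the minimax suboptimality up to a factor $1+o(1)$ as $S,n\to\infty$. In this range no learner improves on always returning by even a constant factor.

## 2 Related Work

The closest work is Yue et al. (2024), from which we take the policy that clones on demonstrated states and returns otherwise. Their Corollary 4.3 bounds its suboptimality under deterministic dynamics by

$$\frac{SH}{e(n+n_s)}+\Delta\sqrt{\frac{S}{en}},\tag{1}$$

where $n_s$ counts supplementary transitions. They give no lower bound for this setting. Returning and retrying are also used in robotics (Cideron et al., 2023; Hu et al., 2025; Zheng et al., 2026), where the evidence is empirical.

Rajaraman et al. (2020) study minimax rates in tabular IL. For time-inhomogeneous problems they prove the rate $SH^2/n$ with unknown dynamics and the upper bound $SH^{3/2}/n$ with known dynamics. Rajaraman et al. (2021) show that the exponent $3/2$ is necessary for general deterministic experts. Recoverability assumptions are mostly exploited through expert queries (Ross et al., 2011; see Foster et al., 2024). Without queries, Xu et al. (2021) obtain a horizon-free square-root bound on a structured family of problems. Ciosek (2022) obtains a polynomial sample bound for a policy that maximizes its time on the data, assuming ergodicity. These results do not determine the value of a return action. We borrow two devices from the lower bounds of Rajaraman et al. (2020): hidden random expert actions, and states of probability $1/(n+1)$.

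The probability that a random set is covered by $n$ independent copies has been studied in its own right. For hash sets it is the false-positive rate of the filter of Bloom (1970). Alon et al. (2020) asked how small it can be for an arbitrary distribution. Hunter et al. (2024) proved a lower bound of the form $2^{-O(S/n)}$, up to a constant factor. Our Lemma A.2 is an elementary inverse-moment version of their bound. In group testing, Aldridge (2019) bounds such probabilities by combining a correlation inequality with averaging; see also McMorrow and Scarlett (2025). We use Aldridge's idea for one step of Lemma A.4. That step controls a mean, whereas we need $\mathbb E[1/q]$ with its exact constant.

## 3 Background and Challenge

**Episodic Markov decision process.** An MDP has finite state and action sets, a time-homogeneous kernel $T$, rewards $R(s,a)\in[0,1]$, a horizon $H$ and an initial distribution $\mu$. We write $V^\pi$ for the expected total reward of $\pi$. The expert $\pi_e$ is deterministic, stationary and optimal. Let $V_m(s)$ be its expected reward over $m$ steps from $s$, with $V_0=0$.

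**Returns.** We make two assumptions.

- **(A1)** Every state has a *return action*, after which the next state has law $\mu$.
- **(A2)** $V_m(s)-V_m(s')\le\delta$ for all states $s,s'$ and all $m\le H$.

When $\mu$ is a point mass, (A1) gives every state a transition to a demonstrated initial state. Yue et al. (2024) need such transitions only from initial states, and they need (A2) only for initial states and $m=H$. We impose both everywhere because a stochastic rollout can leave the data at any step.

**Minimax gap.** The learner receives a set $\mathcal D_e$ of $n$ independent expert trajectories, together with $T$, $\mu$, $H$ and $\delta$. Knowledge of $T$ stands for unlimited reward-free transition data. The learner outputs any randomized, history-dependent policy $\hat\pi$ and never observes rewards. Define

$$\mathcal G\doteq\inf_{\text{learners}}\ \sup\ \big(V^{\pi_e}-\mathbb E[V^{\hat\pi}]\big),$$

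where the supremum is over instances with at most $S$ states and horizon $H$ that satisfy (A1) and (A2). Throughout,

$$\Delta\doteq\delta+1,\qquad L\doteq S/n.$$

Let $U$ be the set of states in $\mathcal D_e$. The *return policy* $\tilde\pi$ takes the expert's action in $U$ and a return action outside $U$.

**Challenge.** Showing that $\tilde\pi$ returns many times does not prove a lower bound on $\mathcal G$. A learner that knows $T$ can guess its way through unfamiliar states. Making those states slow prevents this, but the demonstrated states are then equally slow, and the learner earns reward while waiting in them. A hard instance must block both strategies within the horizon. A sharp upper bound must handle correlations among the states of a trajectory.

## 4 Offline Imitation Learning with Repeated Returns

We first find the order of $\mathcal G$ and then its exact asymptotic value. Complete proofs are in Appendix A.

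### 4.1 The Exponential Cost of Returning

**Theorem 4.1.** *For all $S\ge3$, $n\ge1$, $\delta\ge0$ and $H\ge48\Delta$, the minimax gap under (A1) and (A2) satisfies*

$$\frac1{48}\min\big\{H,\ \Delta(2^{L/7}-1)\big\}\ \le\ \mathcal G\ \le\ \min\big\{H,\ \Delta(2^{L}-1)\big\}.$$

*The upper bound holds for $\tilde\pi$. The lower bound holds with three actions and a single initial state.*

*Sketch of proof.* Each return costs at most $\Delta$, and a counting argument bounds the mean number of returns by $2^L-1$. For the lower bound with large $L$, the expert crosses about $L/4$ layers of width $4n$. The data cover at most a quarter of each layer. The time spent in a state doubles from one layer to the next. Guessing through a deep state therefore costs at least as much as the retries it saves. Since coverage shrinks faster than waiting time grows, each retry earns little reward on average. See Appendices A.1, A.4 and A.5. ∎

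Let $n^*(\varepsilon)$ be the least $n\ge1$ for which $\mathcal G\le\varepsilon$. Solving the two bounds for $n$ gives the sample complexity.

**Corollary 4.2.** *If $S\ge3$, $H\ge48\Delta$ and $0<\varepsilon<H/48$, then*

$$\frac{S}{7\log_2(1+48\varepsilon/\Delta)}\ \le\ n^*(\varepsilon)\ \le\ \left\lceil\frac{S}{\log_2(1+\varepsilon/\Delta)}\right\rceil.$$

*Remark 4.3.* No horizon-free bound that is polynomial in $S/n$ and $\Delta$ can hold in this setting. In particular, (1) does not extend to stochastic dynamics for any algorithm, even when $\delta=0$.

*Remark 4.4.* BC has suboptimality at most $SH/(en)$, by (4) below. For $\varepsilon\le\Delta$, returns improve on the resulting sample bound by a factor of order $H/\Delta$. For $\varepsilon=H/100$ and large $S$, the improvement is only of order $\log(H/\Delta)$.

The upper bound does not require a model. The next result is a stochastic counterpart of (1).

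**Proposition 4.5.** *Assume (A1) and (A2). Suppose that return actions are known only on the set $W$ of states visited by $n_s$ further independent expert rollouts, whose expert actions are not revealed. The policy that clones on $U$, returns on $W\setminus U$ and acts arbitrarily elsewhere has expected suboptimality at most*

$$2^L\frac{SH}{en_s}+\Delta(2^L-1).$$

### 4.2 The Exact Gap

A large Bloom filter with $k$ hash functions and $\ell$ bits per key has false-positive rate

$$f_k(\ell)\doteq(1-e^{-k/\ell})^k,\qquad f_k(0)\doteq1.$$

Let $\phi$ be the greatest convex function on $[0,\infty)$ lying below $f_k$ for every integer $k\ge1$. By Lemma A.3, $\phi$ is continuous and strictly decreasing, and

$$\phi(L)=1-\frac Le\ \ (L\le1),\qquad \phi\Big(\frac{k}{\ln2}\Big)=2^{-k},\qquad \phi(L)\sim e^{-(\ln2)^2L}\ \ (L\to\infty).$$

**Theorem 4.6.** *Fix $\gamma\in(0,1)$. Consider any sequence of parameters with $S,n\to\infty$ such that*

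$$\phi(L)\ge n^{\gamma-1}\qquad\text{and}\qquad \frac{H\,\phi(L)}{(1+L)\Delta}\to\infty.$$

*Then the minimax gap under (A1) and (A2) is*

$$\mathcal G=(1+o(1))\,\Delta\left(\frac1{\phi(L)}-1\right),$$

*and the worst-case suboptimality of $\tilde\pi$ has the same asymptotic value.*

*Sketch of proof.* For the upper bound, we set aside common states and trajectories that contain many rare states. After Poissonization, the probability of covering a remaining trajectory has mean at least $(1-o(1))\phi(L)$. It is also a self-bounding function, so it concentrates. For the lower bound, we arrange the layers as a mixture of at most two Bloom filters and match the waiting times to their coverage. See Appendices A.2–A.4 and A.6. ∎

When $L$ stays bounded, the two displayed conditions reduce to $H/\Delta\to\infty$.

**Corollary 4.7.** *Fix $x>0$, and let $S\to\infty$ and $H/\Delta\to\infty$. Then*

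$$\frac{n^*(x\Delta)}{S}\to\frac1{\phi^{-1}(1/(1+x))}.$$

*In particular, for fixed $k\ge1$, accuracy $(2^k-1)\Delta$ takes $(1+o(1))\,S\ln2/k$ demonstrations.*

*Proof.* The gap $\mathcal G$ is nonincreasing in $n$. Apply Theorem 4.6 with $n=\lceil S/\ell\rceil$ for fixed $\ell$ on either side of $\phi^{-1}(1/(1+x))$. ∎

*Remark 4.8.* The table compares the limit in Theorem 4.6 with the deterministic bound (1) at $n_s=\infty$. Both are in units of $\Delta$.

| $S/n$ | $0.1$ | $1$ | $2/\ln2$ | $5/\ln2$ | $10/\ln2$ |
|---|---|---|---|---|---|
| Bound (1), deterministic dynamics | 0.19 | 0.61 | 1.03 | 1.63 | 2.30 |
| Limiting minimax gap, stochastic dynamics | 0.038 | 0.58 | 3 | 31 | 1023 |

For $n\ge S$, the gap is asymptotic to $\Delta S/(en-S)$, which improves on the square-root rate. At about fourteen states per demonstration it is already near $1000\Delta$.

## 5 Conclusion and Future Work

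With one-step returns to the initial distribution and bounded value span, the return principle of Yue et al. (2024) remains horizon-free under stochastic dynamics. Its worst-case cost is exponential in the number of states per demonstration, and no learner avoids that cost. In the range of Theorem 4.6, always returning is asymptotically minimax, including the constant.

Outside that range, our bounds leave the constant in the exponent open. They also do not cover environments that guarantee returns to chosen states in the middle of a demonstration, which the practical algorithm of Yue et al. could exploit. Extending the analysis to function approximation is a further open direction.

## A Detailed Proofs

Besides the Chernoff and bounded-differences inequalities, we use three published facts.

**(F1)** For increasing events $E_1,\dots,E_k$ of finitely many independent bits, $\Pr(\bigcap_iE_i)\ge\prod_i\Pr(E_i)$ (Harris, 1960).

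**(F2)** Let $Z\ge0$ be a function of finitely many independent bits, and let $Z_i$ be its minimum over the $i$-th bit. Suppose that always $Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le aZ$. Then, for $t>0$,

$$\Pr(Z\le\mathbb EZ-t)\le\exp\Big(-\frac{t^2}{2(a\,\mathbb EZ+t/3)}\Big)$$

(McDiarmid and Reed, 2006; see also Boucheron et al., 2009).

**(F3)** The convex envelope of a function of one real variable is the infimum over two-point mixtures (Rockafellar, 1970, §17). Thus $\phi(L)$ is the infimum of $\sum_{j\le2}\alpha_jf_{k_j}(\ell_j)$ over probability weights $\alpha_j$, integers $k_j\ge1$ and reals $\ell_j\ge0$ with $\sum_j\alpha_j\ell_j=L$.

### A.1 The Upper Bound in Theorem 4.1 and Proof of Proposition 4.5

Define

$$A_m(s,a)\doteq V_m(s)-R(s,a)-\sum_{s'}T(s'\mid s,a)V_{m-1}(s').$$

Telescoping gives the performance difference identity (Kakade and Langford, 2002). For every policy $\pi$,

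$$V^{\pi_e}-V^\pi=\mathbb E_\pi\sum_{h=1}^HA_{H-h+1}(s_h,a_h).\tag{2}$$

We have $A_m(s,\pi_e(s))=0$. Since $V_m(s)\le1+\max V_{m-1}$, assumption (A2) gives $A_m(s,a)\le\Delta$.

Let $X$ be the set of states visited by one expert trajectory. Put $q(B)\doteq\Pr(X\subseteq B)$ and $p_s\doteq\Pr(s\in X)$. Then $U$ is the union of $n$ independent copies of $X$, and $q(U)>0$ almost surely.

**Lemma A.1.** *For every possible dataset, $V^{\pi_e}-V^{\tilde\pi}\le\Delta(1/q(U)-1)$.*

*Proof.* Draw new independent expert trajectories $\tau_1,\tau_2,\dots$ of length $H$. By (A1), a rollout of $\tilde\pi$ can be generated as follows. Follow $\tau_1$ up to its first state outside $U$, move to the first state of $\tau_2$, and continue in the same way for $H$ steps in total.

Let $J$ be the first index for which $\tau_J$ lies entirely in $U$. The rollout takes at most $J-1$ steps outside $U$, and $\mathbb EJ=1/q(U)$. Only those steps contribute to (2), and each contributes at most $\Delta$. ∎

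**Lemma A.2.** *For every law of $X$ on the subsets of an $S$-element set, $\mathbb E[q(U)^{-n}]\le2^S$.*

*Proof.* For each set $B$, we have $\Pr(U=B)\le\Pr(U\subseteq B)=q(B)^n$. Each possible value of $U$ thus contributes at most $1$ to the expectation. ∎

By Jensen's inequality,

$$\mathbb E[q(U)^{-v}]\le2^{vL}\qquad(1\le v\le n).\tag{3}$$

Lemma A.1, the case $v=1$ of (3) and the trivial bound $H$ prove the upper bound in Theorem 4.1. We also record the usual missing-mass estimate

$$\mathbb E[1-q(U)]\le\sum_sp_s(1-p_s)^n\le\frac{S}{en}.\tag{4}$$

*Proof of Proposition 4.5.* Couple the policy with $\tilde\pi$ through the trajectories in Lemma A.1. The rollouts agree unless one of $\tau_1,\dots,\tau_J$ leaves $W$. Given $U$ and $W$, the event $\{J\ge j\}$ is independent of $\tau_j$. The probability of disagreement is therefore at most

$$\sum_{j\ge1}\Pr(J\ge j)\,(1-q(W))=\frac{1-q(W)}{q(U)}.$$

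Disagreement costs at most $H$. Take expectations, using the independence of $U$ and $W$, inequality (3), and inequality (4) with $n_s$ in place of $n$. ∎

### A.2 Properties of $\phi$

Put $c\doteq(\ln2)^2$ and $u(x)\doteq1-e^{-1/x}$, with $u(0)=1$. Then $f_k(\ell)=u(\ell/k)^k$.

**Lemma A.3.**

1. *$\phi(\ell)=1-\ell/e$ for $0\le\ell\le1$.*
2. *$\phi(\ell)\ge e^{-c\ell}$, with equality if $\ell\ln2$ is an integer. As $\ell\to\infty$, $\phi(\ell)\le f_{\lfloor\ell\ln2\rfloor}(\ell)=(1+O(1/\ell))e^{-c\ell}$.*
3. *$\phi$ is strictly decreasing, and $\ln\phi$ is uniformly continuous on $[0,\infty)$.*
4. *$\prod_ju(x_j)\ge\phi(\sum_jx_j)$ for every finite list of nonnegative reals $x_j$.*

*Proof.* (1) Since $e^{-1/x}\le x/e$, we have $f_k(\ell)\ge1-ke^{-k/\ell}\ge1-\ell/e$. Hence $\phi(\ell)\ge1-\ell/e$. This line meets $f_1$ at $0$ and $1$, so convexity gives equality between those points.

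(2) This is the standard Bloom filter calculation. With $z=e^{-k/\ell}$,

$$f_k(\ell)=\exp\big(-\ell\ln z\,\ln(1-z)\big).$$

The derivative of $\ln z\ln(1-z)$ is $\psi(1-z)-\psi(z)$, where $\psi(z)=-\ln(1-z)/z$ is increasing. The product is therefore maximized at $z=1/2$, where it equals $c$. Since $e^{-c\ell}$ is convex, the first claim follows. For $k=\lfloor\ell\ln2\rfloor$ we have $z=1/2+O(1/\ell)$, so the product is $c-O(1/\ell^2)$.

(3) A positive convex function that tends to $0$ is strictly decreasing. The function $\ln\phi(\ell)+c\ell$ is continuous by convexity and part (1). It tends to $0$ by part (2), so it is uniformly continuous.

(4) Set $\xi_j=x_j$ if $x_j\ge1$. Otherwise let $\xi_j$ be an independent Bernoulli variable with mean $x_j$, so that $\mathbb Eu(\xi_j)=1-x_j/e\le u(x_j)$. Then

$$\prod_ju(x_j)\ge\mathbb E\prod_ju(\xi_j).$$

With $y=1/x$, we have $(\ln u)'(x)=-y^2/(e^y-1)$. The function $y^2/(e^y-1)$ increases on $(0,1]$, because $2(1-e^{-y})>y$ there. Hence $\ln u$ is convex on $[1,\infty)$.

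If exactly $k\ge1$ of the $\xi_j$ are nonzero, this gives $\prod_ju(\xi_j)\ge f_k(\sum_j\xi_j)\ge\phi(\sum_j\xi_j)$. If all are zero, the product is $1=\phi(0)$. Jensen's inequality for $\phi$ finishes the proof. ∎

### A.3 The Upper Bound in Theorem 4.6

By Lemma A.1, it suffices to prove the following.

**Lemma A.4.** *If $n\to\infty$ and $\phi(L)\ge n^{\gamma-1}$, then, uniformly over all laws of $X$ on the subsets of an $S$-element set,*

$$\mathbb E[1/q(U)]-1\le(1+o(1))\big(1/\phi(L)-1\big).$$

*Proof.* Passing to subsequences, we may assume that $L\to0$ or that $L$ is bounded away from $0$. Write $q=q(U)$.

Suppose first that $L\to0$, and fix $\eta>0$. If $1/q\le1+\eta$, then $1/q-1\le(1+\eta)(1-q)$. Otherwise $1/q\le(1+\eta)^{1-n}q^{-n}$. By (4) and Lemma A.2,

$$\mathbb E[1/q]-1\le(1+\eta)L/e+2^S(1+\eta)^{1-n}.$$

Since $S=o(n)$, the last term is $o(1/n)$ and hence $o(L)$. The claim follows because $1/\phi(L)-1\sim L/e$ and $\eta$ is arbitrary.

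Now suppose that $L$ is bounded away from $0$. Lemma A.3(2) gives $L=O(\ln n)$. Set

$$\eta\doteq\frac1{\ln^2n},\qquad b\doteq\frac{\ln^2n}{n},\qquad d\doteq\frac{Sb}{\eta}=L\ln^4n,\qquad\nu\doteq(1-3\eta)n.$$

*Step 1: truncation.* Let $\Lambda=\{s:p_s\le b\}$. Except with probability $Se^{-\ln^2n}$, the set $U$ contains every state outside $\Lambda$.

Call $X$ *small* if $|X\cap\Lambda|\le d$. By Markov's inequality, $X$ is small with probability at least $1-\eta$. Let $P'$ be the law of $X\cap\Lambda$ given that $X$ is small. Define $q'$ and $p'_s$ from $P'$ as before. For large $n$ we have $p'_s\le2b$.

*Step 2: Poissonization.* Extend the demonstrations to an infinite independent sequence. Intersecting the small ones with $\Lambda$ gives independent sets $B_1,B_2,\dots$ with law $P'$. Let $N$ be an independent Poisson variable with mean $\nu$, and put

$$U'\doteq B_1\cup\dots\cup B_N,\qquad Z\doteq q'(U').$$

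Except with probability $e^{-\Omega(\eta^2n)}$, we have $N\le(1-2\eta)n$, and at least $(1-2\eta)n$ of the first $n$ demonstrations are small. In that case $U'\subseteq U$. If $U$ also contains every state outside $\Lambda$, then

$$q(U)\ge(1-\eta)Z.\tag{5}$$

*Step 3: the mean.* For each set $B$ in the support of $P'$, let $\xi_B$ indicate that $B$ occurs among $B_1,\dots,B_N$. These bits are independent. The event $\{s\in U'\}$ is increasing in them and has probability $1-e^{-\nu p'_s}$. By (F1), Lemma A.3(4) and Jensen's inequality,

$$\mathbb EZ\ \ge\ \mathbb E_{B\sim P'}\prod_{s\in B}u\Big(\frac1{\nu p'_s}\Big)\ \ge\ \phi\Big(\mathbb E_{B\sim P'}\sum_{s\in B}\frac1{\nu p'_s}\Big)\ \ge\ \phi(S/\nu).$$

In the last step, each state with $p'_s>0$ contributes exactly $1/\nu$ to the inner expectation. Since $S/\nu-L=O(\eta L)\to0$, Lemma A.3(3) gives $\mathbb EZ\ge(1-o(1))\phi(L)$.

*Step 4: concentration.* Let $Z_B$ be the value of $Z$ when $\xi_B$ is set to $0$. A set that loses its cover through this change must meet $B$. Hence

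$$0\le Z-Z_B\le\sum_{s\in B}p'_s\le2db.$$

A covered set $C$ in the support of $P'$ loses its cover only if $B$ is the unique present set containing some element of $C$. There are at most $|C|\le d$ such sets $B$. Summing over $C$ with weights $P'(C)$ gives

$$\sum_B(Z-Z_B)\le dZ.$$

Apply (F2) to $Z/(2db)$ with $a=d$. For large $n$,

$$\Pr\big(Z\le(1-\eta)\mathbb EZ\big)\le\exp\Big(-\frac{\eta^2\,\mathbb EZ}{6d^2b}\Big)\le\exp\big(-\Omega(n^\gamma/\ln^{16}n)\big).$$

*Step 5: the exceptional event.* By (5) and Steps 3 and 4, we have $q\ge(1-o(1))\phi(L)$ outside an event $E$ of probability $n^{-\omega(1)}$. The Cauchy–Schwarz inequality and (3) give

$$\mathbb E[q^{-1}\mathbf 1_E]\le2^L\Pr(E)^{1/2}=o(1),$$

because $2^L=n^{O(1)}$. Thus $\mathbb E[1/q]\le(1+o(1))/\phi(L)$. Since $\phi(L)$ is bounded away from $1$, subtracting $1$ gives the claim. ∎

### A.4 The Hard Instances

**Construction.** There is an initial state $o$, a final state $g$, and one or two *branches*. Branch $j$ has weight $\alpha_j>0$, with $\sum_j\alpha_j=1$. It consists of $k_j\ge0$ layers of $w_j$ states each. Layer $(j,i)$ has a waiting time $t_{j,i}\in[1,\infty]$.

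The actions are $0$, $1$ and $\mathrm{ret}$. The action $\mathrm{ret}$ leads to $o$ and pays $0$. The *forward actions* $0$ and $1$ have identical transitions:

- At $o$, the agent stays with probability $1-1/\Delta$. Otherwise it picks branch $j$ with probability $\alpha_j$ and moves to a uniform state of its first layer, or to $g$ if $k_j=0$.
- In layer $(j,i)$, it stays in its state with probability $1-1/t_{j,i}$. Otherwise it *advances* to a uniform state of the next layer, or to $g$ if $i=k_j$.
- At $g$, it stays.

Each state has a hidden bit $\theta_s$, and $\pi_e(s)=\theta_s$. Action $\theta_s$ pays $1$, except at $o$, where it pays $1/\Delta$. The other forward action pays $0$.

**Validity.** Assumption (A1) holds with $\mu$ concentrated on $o$. Put $\beta=1-1/\Delta$. Induction on $m$ gives

$$V_m(s)=m\ \ (s\ne o),\qquad V_m(o)=m-\delta(1-\beta^m).$$

So (A2) holds. Moreover,

$$A_m(s,\mathrm{ret})=\Delta(1-\beta^m)\ \ (s\ne o),\qquad A_m(o,\mathrm{ret})=1-\beta^m.\tag{6}$$

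A wrong forward action has $A_m$ equal to $1/\Delta$ at $o$ and to $1$ elsewhere. All $A_m$ are therefore nonnegative, and the expert is optimal by (2).

**Averaging over the bits.** Draw the $\theta_s$ independently and uniformly. The law of the demonstrated state sequences does not depend on $\theta$, so the data reveal only the bits in $U$.

Condition on $\mathcal D_e$ and on the learner's output. The remaining bits are uniform. They are also independent of the learner's rollout, because they affect neither its transitions nor its observations. A forward action at a layer state outside $U$ thus pays $1/2$ on average.

Let $G\ge0$ be the suboptimality averaged over the remaining bits. A lower bound on $\mathbb EG$ for every learner is a lower bound on $\mathcal G$. Under the same conditioning, define these expected counts over the $H$ actions of the rollout:

- $r$, the number of $\mathrm{ret}$ actions;
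- $F$, the number of departures from $o$, including one caused by the last action;
- $y$, the number of forward actions at layer states outside $U$.

The expected number of forward actions at $o$ is $\Delta F$, and each pays at most $1/\Delta$. The learner therefore earns at most $H-r-\delta F-y/2$. The expert earns at least $H-\delta$, so

$$G\ge r+\delta F+y/2-\delta.\tag{7}$$

Put $Y\doteq\Delta+G$. Each departure after the first requires a new return, so $F\le1+r$. Hence

$$Y\ge r\qquad\text{and}\qquad Y\ge\Delta F+y/2.\tag{8}$$

The next lemma covers every combination of guessing and returning.

**Lemma A.5.** *Choose $\sigma_j\in(0,1]$ and $\kappa\in(0,1]$, and set $t_{j,i}=2\Delta/(\alpha_j\sigma_j^{\,i})$. With $\bar k=\max\{1,\max_jk_j\}$, let*

$$Q\doteq\sum_j\alpha_j\sigma_j^{k_j},\qquad\Gamma\doteq\sum_{i=0}^{\bar k-1}\kappa^i.$$

*If, for every $j$, the set $U$ contains at most a fraction $\kappa\sigma_j$ of each layer of branch $j$, then*

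$$\Delta+G\ \ge\ \Big(\frac Q\Delta+\frac{6\Gamma}{H}\Big)^{-1}.$$

*Proof.* Let $z_{j,i}$ be the expected number of forward actions in layer $(j,i)$, and let $y_{j,i}$ count those taken outside $U$. The expected number of advances from this layer is $z_{j,i}/t_{j,i}$. Set $z_{j,0}=2\Delta F$ and $t_{j,0}=2\Delta/\alpha_j$. Then $z_{j,0}/t_{j,0}=\alpha_jF$ is the expected number of entries into branch $j$.

Each entry into a layer lands in $U$ with conditional probability at most $\kappa\sigma_j$. Each stay in a state ends with at most one advance. Therefore

$$\frac{z_{j,i}-y_{j,i}}{t_{j,i}}\le\kappa\sigma_j\,\frac{z_{j,i-1}}{t_{j,i-1}}.$$

Since $t_{j,i}=t_{j,i-1}/\sigma_j$, this says that $z_{j,i}\le\kappa z_{j,i-1}+y_{j,i}$. Iterating gives

$$z_{j,i}\le2\Delta F\kappa^i+\sum_{i'=1}^{i}\kappa^{i-i'}y_{j,i'}.$$

By (8), it follows that

$$z_{j,k_j}\le2\Delta F+y\le2Y,\qquad\sum_{i=1}^{k_j}z_{j,i}\le\Gamma(2\Delta F+y)\le2\Gamma Y.$$

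The probability of reaching $g$ is at most the expected number of entries into $g$. Hence

$$\Pr(\text{reach }g)\le\sum_j\frac{z_{j,k_j}}{t_{j,k_j}}\le\frac{QY}{\Delta}.$$

If the rollout never reaches $g$, each of its $H$ actions is a return, a forward action at $o$, or a forward action in a layer. There are at most two branches, and $\Gamma\ge1$, so

$$H\Pr(\text{never reach }g)\le r+\Delta F+4\Gamma Y\le6\Gamma Y.$$

The two probabilities sum to $1$, which proves the lemma. ∎

For small $L$, the first visit to an undemonstrated state already gives the right bound.

**Lemma A.6.** *If $S\ge3$ and $H\ge48\Delta$, then*

$$\mathcal G\ge\frac\Delta e\min\Big\{1,\frac{S-2}{n+1}\Big\}\Big(1-\frac{7\Delta}{H}\Big).$$

*Proof.* Give the first branch one layer of width $w=\min\{S-2,n+1\}$, weight $w/(n+1)$ and infinite waiting time. Give any remaining weight to a branch with no layers.

Let $M\le1$ be the number of layer states outside $U$, divided by $n+1$. A demonstration visits a given layer state with probability at most $1/(n+1)$. Therefore $\mathbb EM\ge w/(e(n+1))$.

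It suffices to show that $G\ge\Delta M(1-7\Delta/H)$ for each dataset and output policy. We may assume $G\le\Delta$, and then (7) gives $r\le2\Delta$. Up to its first departure from $o$, the learner takes at most $\Delta$ forward actions in expectation. It thus takes at most $3\Delta$ actions of any kind in expectation. By Markov's inequality, it departs within $H/2$ steps with probability at least $1-6\Delta/H$.

This departure lands on a layer state outside $U$ with conditional probability $M$. The learner stays there until it returns. Consider its contribution to (2), averaged over the hidden bits.

- If it takes at least $2\Delta$ forward actions there, it loses at least $\Delta$. This includes the case in which it never returns.
- Otherwise it returns with at least $H/2-2\Delta$ steps left. By (6), it loses at least $\Delta(1-e^{2-H/(2\Delta)})\ge\Delta(1-\Delta/H)$, where we used $H\ge48\Delta$.

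All other terms of (2) are nonnegative. Thus $G\ge\Delta M(1-6\Delta/H)(1-\Delta/H)$, which suffices. ∎

### A.5 The Lower Bound in Theorem 4.1

Suppose that $L\le14$. Since $S\ge3$, we have $(S-2)/(n+1)\ge L/6$. By convexity, $2^{L/7}-1\le3L/14$. Lemma A.6 gives

$$\mathcal G\ge\frac{\Delta L}{28e}\ge\frac{\Delta(2^{L/7}-1)}{6e},$$

and $6e<48$.

Suppose that $L>14$. Use one branch with layers of width $4n$. The number of layers is

$$k=\Big\lfloor\frac{S-2}{4n}\Big\rfloor\ge\frac L4-\frac32\ge\frac L7>2.$$

Each demonstration visits at most one state per layer, so $U$ covers at most a quarter of each layer. Lemma A.5 applies to every dataset with $\sigma_1=\kappa=1/2$. Here $Q=2^{-k}$ and $\Gamma\le2$, so

$$Y\ge\Big(\frac{2^{-k}}{\Delta}+\frac{12}{H}\Big)^{-1}\ge2\Delta.$$

It follows that

$$G=Y-\Delta\ge\frac Y2\ge\frac14\min\Big\{2^k\Delta,\frac H{12}\Big\}\ge\frac1{48}\min\{H,\ 2^{L/7}\Delta\}.\qquad∎$$

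### A.6 The Lower Bound in Theorem 4.6

The hypotheses imply $H/\Delta\to\infty$ and $L=O(\ln n)$. Passing to subsequences, assume that $L\to L_0\in[0,\infty]$.

If $L_0=0$, Lemma A.6 gives $\mathcal G\ge(1-o(1))\Delta L/e$. This is the claim, by Lemma A.3(1). Otherwise choose the branches as follows.

- If $0<L_0<\infty$, fix $\eta\in(0,L_0)$. By (F3), there are at most two triples $(\alpha_j,k_j,\ell_j)$, independent of $n$, with $\alpha_j>0$, $\sum_j\alpha_j=1$ and
$$\sum_j\alpha_j\ell_j=L_0-\eta,\qquad Q_0\doteq\sum_j\alpha_jf_{k_j}(\ell_j)\le\phi(L_0-\eta)+\eta.$$
- If $L_0=\infty$, take one branch with $\alpha_1=1$, $\ell_1=(S-2)/n$ and $k_1=\lfloor\ell_1\ln2\rfloor$. By Lemma A.3(2), $Q_0\doteq f_{k_1}(\ell_1)=(1+o(1))\phi(L)$.

If $\ell_j=0$, give branch $j$ no layers and put $\sigma_j=1$. It then contributes $\alpha_j$ to both $Q_0$ and $Q$. Give every other branch $k_j$ layers of width $w_j=\lfloor\alpha_j\ell_jn/k_j\rfloor$. For large $n$, the instance has at most $S$ states. In each branch with layers, $w_j=\Theta(n)$, $k_j=O(1+L)$, and $u(\ell_j/k_j)$ is bounded away from $0$ and $1$.

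The expected demonstrated fraction of a layer in branch $j$ is at most

$$1-(1-\alpha_j/w_j)^n=u(\ell_j/k_j)+O(1/n).$$

Replacing one demonstration changes the fraction by at most $1/w_j$. Set $\sigma_j=u(\ell_j/k_j)+n^{-1/4}$. Apply the bounded-differences inequality and a union bound over the $O(\ln n)$ layers. With probability $1-o(1)$, every layer of every branch $j$ has demonstrated fraction at most $\sigma_j$.

On this event, apply Lemma A.5 with $\kappa=1$. Since $k_jn^{-1/4}\to0$, we have $Q=(1+o(1))Q_0$. Also $\Gamma=O(1+L)$, so the horizon condition gives $\Gamma/H=o(Q_0/\Delta)$. Hence

$$\Delta+G\ge(1-o(1))\,\Delta/Q_0.$$

Outside the event, $G\ge0$. Take expectations, and let $\eta\to0$ in the case $L_0<\infty$. Since $\phi(L)$ is bounded away from $1$, we obtain

$$\mathcal G\ge(1-o(1))\,\Delta\big(1/\phi(L)-1\big).$$

Together with Lemmas A.1 and A.4, this proves Theorem 4.6. ∎
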